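# Persistent Surveillance with Bounded Memory Between Stations

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robot watches Poisson events at $n$ stations whose unknown rates vary by at most $V$ during a mission of length $T$. We ask how much it must remember while traveling from one station to the next. Let $L=\ln(T/V)$. A robot that follows a fixed tour and remembers nothing can already be long-run average optimal, and we find the exact leading constant of its best possible regret, which is of order $T/L$. With $M\le\sqrt L$ memory states, the minimax regret is $T/L^{\Theta(M)}$. For two stations and fixed $M$, the exponent lies between $M$ and $2M-1$, so our algorithm is optimal up to one bit. Finally, $(1+o(1))\log_2L$ bits are necessary and sufficient to reach the rate $V^{1/3}T^{2/3}$ up to a power of $L$.**

## I. Introduction

A surveillance robot sees one station at a time. To compare two stations, it apparently has to carry a measurement from one to the other. Baykal, Rosman, Claici, and Rus [1] carry an event count and an observation time for every station, and erase them after each epoch because the rates drift.

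We ask what happens if the robot erases almost everything at *every departure*. It may compute freely during a visit, but only one of $M$ memory states survives the trip. Carrying a rounded measurement would then resolve the rates only to within $1/M$. The robot can do much better by returning many times and encoding its measurements in the *probabilities* of rare state changes.

With $n$ fixed and $L=\ln(T/V)$, our contributions are:

1) A fixed-tour policy without memory whose regret is at most $(\omega+o(1))T/L$, where $\omega e^{\omega+1}=n-1$. This constant is optimal when $V/L\to\infty$.
2) A policy that uses $(n-1)d$ states and has regret $O(T(\ln L/L)^d)$ for each fixed $d$.
3) A lower bound of order $T/L^{2M-1}$ for all policies with a fixed number $M$ of states, together with a version uniform in $M$.
4) A policy with $O(L\ln L)$ states and regret $O(V^{1/3}T^{2/3}L^{2/3})$. This regret requires $\Omega(L/\ln L)$ states.

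## II. Related Work

Cyclic policies for monitoring Poisson events are studied in [2]. Our environment is that of [1], which gives a bound of $O(V^{1/3}T^{2/3})$ on regret against the best fixed station. Besbes et al. [3] show that this is the minimax order for bandits against the best arm at each instant. These works do not restrict memory.

The closest result is due to Feige, Koren, and Tennenholtz [4]. In their hidden bandit problem, algorithms that use only the rewards seen since the last switch have optimal regret $\Theta(T/\log T)$ when the two arms differ by a constant. Our treatment of the memoryless case adapts their ideas of responding exponentially to rewards and comparing adjacent reward levels. We add drifting rates and the exact constant. Our main subject, memory that survives a switch, lies outside that result.

Cover and Hellman [5] use rare transitions in a finite-memory bandit with two known hypotheses. Liau et al. [6] obtain near-optimal regret for stationary bandits with $O(\log T)$ bits of total memory. Recent work bounds the memory kept between batches [7], [8]. In [8], one bit yields polynomially small average regret, but that model provides a public random seed and time-dependent rules. Our robot has neither.

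Two stations exchanging a robot resemble the memoryless communication model of Arunachalam and Podder [9]. Their deterministic equality protocol passes a digit position back and forth, and they list randomized protocols as a direction for future work. Our lower bound combines the fooling-set method [10] with the forest formula for Markov chains [11]. Its new ingredient is a short certificate for an absorption probability.

## III. Problem Definition

There are $n\ge2$ stations. Travel between distinct stations takes a fixed time in $[c_0,c_1]$, with $c_0>0$, and nothing is observed in transit. Events follow independent Poisson processes with rates $\lambda_i:[0,T]\to[0,1]$, fixed before the mission. As in [1], every partition $0=t_0<\dots<t_k=T$ satisfies
$$\sum_{j=1}^k\max_i|\lambda_i(t_j)-\lambda_i(t_{j-1})|\le V .$$
We assume $V\ge1$, keep the rates constant after time $T$, and write
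$$H=T/V,\qquad L=\ln H .$$
All statements are for sufficiently large $H$, and limits are taken as $H\to\infty$. Unless stated otherwise, constants depend only on $n,c_0,c_1$.

The *instantaneous regret* is $\max_i\lambda_i(t)$ minus the rate being watched, which is zero in transit. Its expected integral over $[0,T]$ is the *regret* $D$. The *weak regret* of [1] replaces $\int\max_i\lambda_i$ by $\max_i\int\lambda_i$. It is at most $D$, so $D=o(T)$ implies long-run average optimality in the sense of [1].

**Definition 1** ($M$-state Policy)**.** On arriving at station $i$ in state $z\in[M]$, the robot runs a rule indexed by $(i,z)$. The rule sees the time since arrival, the events of the current visit, and fresh randomness. It chooses when to leave, the next station, and the next state. Rules may depend on $T$ and $V$. Nothing else, including a mission clock or a random seed, is kept between visits. A *patrol* is a $1$-state policy that follows a fixed cyclic order of the stations.

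**Problem 1** (Memory–Regret Trade-off)**.** *Determine $\mathcal D_M$, the infimum over $M$-state policies of the worst-case regret.*

## IV. Methods

Each of our policies alternates a *search*, which selects a station, with a *stay* of length $\tau$ at that station. A *reading of accuracy $\zeta$* watches a station for time $w=8L/\zeta^2$ and returns $\hat\lambda=\min\{1,\text{count}/w\}$.

The first policy never compares two readings.

**Algorithm 1: Exponential Patrol.** Set $\zeta=L^{-2}$, $\tau=\zeta^2H$, and $\beta=L-12\ln L$. At every visit:

1. Take a reading $\hat\lambda$.
2. With probability $L^{-1}e^{-\beta(1-\hat\lambda)}$, select this station and stay.
3. Move to the next station of the tour.

The second policy writes readings with $d$ digits in base $b\ge2$, but carries only a digit *position*. One station pulls the position up and the other pulls it down. The first differing digit acts as a one-way barrier.

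Noise can cause a carry that changes many digits at once, so we use a padded code. Let $N=b^d$. For $0\le x<N$, let $A_{3x}$ be twice the digit vector of $x$, with the most significant digit first. For $x<N-1$, let $k$ be the first position where $x$ and $x+1$ differ, and put
$$A_{3x+1}=A_{3x}+e_k,\qquad A_{3x+2}=A_{3x+3}-e_k ,$$
where $e_k$ is the $k$th unit vector. The *word* of a reading is $A_{\lfloor(3N-3)\hat\lambda\rfloor}\in\{0,\dots,2b-2\}^d$.

**Algorithm 2: Tug of War.** Set $\zeta=1/(12N)$, $\tau=\zeta^2H$, $\psi=N^{-4}$, $\phi=N^{-8}$, and $\theta=N^{-9}$. A *duel* between stations $i<j$ starts at position $k=1$ and visits them alternately. At every visit:

1. Take a reading, and let $a$ be entry $k$ of its word.
2. With probability $\frac12\theta^{2b-2-a}$, the current station *pulls*.
3. If $i$ pulls, it wins with probability $\phi$. If it pulls without winning, set $k\leftarrow\min\{k+1,d\}$.
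4. If $j$ pulls at $k=1$, it wins with probability $\psi$. If it pulls at $k>1$, set $k\leftarrow k-1$.

The search has station 1 duel station 2, the winner duel station 3, and so on. It selects the last winner. The robot carries only $k$ and the name of the other duelist, which takes $(n-1)d$ states. Every win occurs at the winning station, so the stay needs no extra state.

The third policy refines comparisons in rounds, as in [6]. It uses a schedule familiar from batched bandits [12] and the standard device of transmitting only a residue.

**Algorithm 3: Residue Comparison.** Set $K=\lceil\frac13\log_2(H/L^2)\rceil$, $\tau=L^24^K$, $k_0=0$, and $k_r=\lceil(K+k_{r-1})/2\rceil$. Station 1 is the first incumbent. In round $r\ge1$, each station $j=1,\dots,n$ in turn challenges the current incumbent $i$, unless $j=i$. For levels $k=1,\dots,k_r$:

1. Read $i$ with accuracy $2^{-k}$ and carry $\lfloor2^k\hat\lambda_i\rfloor\bmod64$ to $j$.
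2. Read $j$ with the same accuracy. Let $\delta\in[-32,31]$ be the residue of $\lfloor2^k\hat\lambda_j\rfloor-\lfloor2^k\hat\lambda_i\rfloor$.
3. If $|\delta|\ge6$, end the challenge, making $j$ the incumbent if $\delta>0$.

Select the incumbent after the first round with $k_r=K$. There are $O(\ln L)$ rounds, so $O(L\ln L)$ states hold $i,j,r,k$, the residue, and an instruction to stay.

## V. Analysis

We first bound the regret of each search. We then prove lower bounds for constant rates and assemble both into bounds over the mission.

### A. Preliminaries

By Bernstein's inequality for Poisson variables, a reading differs from the mean rate over its window by more than $\zeta$ with probability at most
$$2e^{-3w\zeta^2/8}=2H^{-3},\tag{1}$$
conditionally on the past.

Given $u\in[0,1]^n$, call readings *admissible* if those at each station $i$ lie within $2\zeta$ of $u_i$. They may otherwise depend arbitrarily on the past. A search with accuracy $\zeta$ is *$(g,m)$-good* if, for every $u$ and all admissible readings:

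- started afresh, it selects a station $I$ with $\mathbb E[\max_iu_i-u_I]\le g$;
- from any intermediate state, it takes at most $m$ more readings in expectation.

**Lemma 1** (From Searches to Policies)**.** If a search is $(g,m)$-good with $1\le m\le\zeta^5H/L$, then alternating it with stays of length $\tau=\zeta^2H$ gives $D\le(g+O(\zeta))T$.

*Proof.* We may assume $g\le1$. Cover the mission by at most $(1+\zeta^2)T/\tau$ slots of length $\tau$. Each slot meets at most one search. Charge to a slot the search time inside it, plus the regret of the stay following any search that begins in it. Each charge is at most $2\tau$.

Call a slot *calm* if the variation over it and the next two slots is at most $\zeta$. At most $3V/\zeta=3\zeta T/\tau$ slots are not calm, and together they cost $O(\zeta T)$.

Fix a calm slot, and let $u$ be the rate vector at its beginning. By (1), all readings contained in the three slots are admissible, except with probability $6H^{-2}=O(\zeta)$. Couple the run with one in which inadmissible readings begun from this slot onward are replaced by the corresponding $u_i$.

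In the coupled run, the expected search time in the slot is $O(mw)=O(\zeta\tau)$. By Markov's inequality, a search beginning in the slot lasts longer than $\tau$ with probability $O(\zeta)$. Otherwise its stay lies within the three slots and costs at most $\tau(\max_iu_i-u_I+2\zeta)$. The expected charge is therefore at most $(g+O(\zeta))\tau$. Summing over slots proves the claim. □

We also use the *forest formula* [11, Ch. 6, Lemma 3.3]. In a finite absorbing Markov chain, a forest is a choice of one outgoing edge from each transient state that creates no cycle. Its weight is the product of the chosen transition probabilities. The probability of absorption at $t$ from $s$ is the total weight of forests leading from $s$ to $t$, divided by the total weight of all forests.

### B. Regret of a Search

Let $\omega>0$ solve $\omega e^{\omega+1}=n-1$.

**Lemma 2** (Exponential Patrol)**.** The search of Alg. 1 is $((\omega+o(1))/L,\ \zeta^5H/L)$-good.

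*Proof.* Every reading ends the search with probability at least $L^{-1}e^{-\beta}$, and $Le^\beta=\zeta^5H/L$.

Group the visits into laps of $n$. A lap that has begun reaches any given station with probability at least $1-n/L$. Since $2\beta\zeta\le2/L$, it selects $i$ with probability $(1+O(1/L))L^{-1}e^{-\beta(1-u_i)}$. Writing $z_i=\beta(\max_ju_j-u_i)$, we obtain
$$\mathbb P(I=i)=(1+O(1/L))\,e^{-z_i}\Big/\sum_je^{-z_j}.$$
Some $z_i$ is zero, and $(z-\omega)e^{-z}\le e^{-\omega-1}$ for all $z$. Hence
$$\sum_i(z_i-\omega)e^{-z_i}\le-\omega+(n-1)e^{-\omega-1}=0 .$$
The expected gap is thus at most $(1+O(1/L))\omega/\beta$. □

**Lemma 3** (Tug of War)**.** The search of Alg. 2 is $(10n/N,\ 6nN^{18b-10})$-good.

*Proof.* Consider a duel between $i<j$.

*Duration.* Each pull by $i$, and each pull by $j$ at position 1, ends the duel with probability at least $\phi$. All other pulls lower the position, so their number is at most $d$ plus the number of pulls by $i$. From any state, the expected number of pulls is therefore at most $2/\phi+d\le3N^8$. Each pull takes at most $2N^{18(b-1)}$ readings in expectation. This gives the bound on $m$.

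*The barrier.* Suppose $|u_i-u_j|\ge3/N$. The code has two properties. Consecutive words are comparable coordinatewise, since
$$A_{3x}\le A_{3x+1}\ge A_{3x+2}\le A_{3x+3}.$$
Moreover, $A_{3x+1}$ and $A_{3x+2}$ lie strictly between $A_{3x}$ and $A_{3x+3}$ in lexicographic order. Thus $A_{t'}$ is lexicographically greater than $A_t$ whenever $t'\ge t+3$.

Since $4\zeta(3N-3)<1$, the admissible readings at a station produce at most two words, and these are consecutive. Since $(3/N-4\zeta)(3N-3)\ge4$, every word of the better station lexicographically exceeds every word of the worse one.

Compare the coordinatewise smallest word of the better station with the coordinatewise largest word of the worse station. Let $k^*$ be the first position where they differ. For each $k\le k^*$ there is a number $p_k$ such that the better station pulls with probability at least $p_k$. The worse station pulls with probability at most $p_k$, and at most $\theta p_k$ if $k=k^*$.

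In any pair of visits at such a position, the better station pulls first with probability at least $p_k/2$. The next pull therefore belongs to the worse station with probability at most $2/3$ when $k<k^*$, and at most $2\theta$ when $k=k^*$. Let $E$ be the event that the worse station ever pulls at $k^*$. Then
$$\mathbb P(E)\le2\theta\cdot3N^8=6/N .$$

*If $i$ is better.* Outside $E$, station $j$ cannot win after the position reaches $k^*$. Until then, each block of $d$ pulls reaches $k^*$ or ends the duel with probability at least $3^{-d}$. This stage has at most $d3^d\le N^3$ pulls in expectation, so $j$ wins during it with probability at most $N^3\psi=1/N$.

*If $j$ is better.* Until $E$ occurs, the position is at most $k^*$. Each block of $d$ pulls then gives $j$ the win with probability at least $3^{-d}\psi$. The expected number of pulls until the duel ends or $E$ occurs is at most $N^3/\psi=N^7$. So $i$ wins outside $E$ with probability at most $N^7\phi=1/N$.

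In every duel, the winner is therefore within $3/N$ of the better duelist, except with probability $7/N$. Summing over the $n-1$ duels gives the bound on $g$. □

**Lemma 4** (Residue Comparison)**.** Suppose a search of Alg. 3 begins at time $t$, and the variation over $[t,t+2\tau]$ is $v$. The search and its stay have expected regret $O(\tau(2^{-K}+v))$.

*Proof.* The search takes time $O(4^KL\ln L)\le\tau$. Put $u=\lambda(t)$. By (1), we may assume that every level-$k$ reading is within $2^{-k}+v$ of the corresponding $u_i$. The failure probability $O(H^{-2})$ is negligible.

We claim that a challenge reaching level $k$ satisfies
$$|u_i-u_j|\le20\max\{2^{-k},v\}.\tag{2}$$
Here a challenge that never stops early is said to reach level $k_r+1$. The claim is trivial at $k=1$, and it passes from $k$ to $k+1$ if $2^{-k}<v$.

If $2^{-k}\ge v$, the unreduced integer difference is within less than $5$ of $2^k(u_j-u_i)$. By (2), its absolute value is below $25$, so it equals $\delta$. Stopping at this level therefore keeps the better station. Continuing implies $|u_i-u_j|<10\cdot2^{-k}$, which completes the induction.

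It follows that the incumbent is within $O(2^{-k_r}+v)$ of the best station after round $r$, and within $O(2^{-k_{r-1}}+v)$ during it. By (2), the readings of round $r$ cost
$$O\Big(\sum_{k\le k_r}L4^k(2^{-k}+2^{-k_{r-1}}+v)\Big)=O\big(L(2^K+4^Kv)\big),$$
because $2k_r-k_{r-1}\le K+1$. There are $O(\ln L)$ rounds, all trips cost $O(L\ln L)$, and the stay costs $O(\tau(2^{-K}+v))$. □

### C. Lower Bounds for Constant Rates

A *start* is a probability distribution over the robot's situations at some moment, possibly partway through a visit or trip. After that moment the rates are constant, and the start does not depend on their values. An independent *bell*, used only in the analysis, rings after an exponential time with mean $S$.

**Lemma 5** (Resolution of $M$ States)**.** There is a constant $C$ with the following property. For every $M$-state policy, every start, and every $S\le H$, there are constant rates such that:

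- the best station leads all others by at least $\Delta=(CM)^{-CM}L^{-(2M-1)}$;
- the robot is away from it at the bell with probability at least $p=1/(384M)$.

*Proof.* Let $J$ be an integer, chosen below. For $x,y\in[J]$, instance $(x,y)$ gives station 1 the rate $\frac12+\frac{2x}{4J}$, station 2 the rate $\frac12+\frac{2y-1}{4J}$, and all other stations the rate $\frac14$. Station 1 is best if $x\ge y$, and station 2 otherwise. The lead is at least $1/(4J)$. Suppose that in every instance the robot is away from the best station with probability less than $p$.

*The chain.* Record the robot's successive arrivals at stations 1 and 2 before the bell. This gives a Markov chain with $2M$ transient nodes $(i,z)$. It is absorbed at $\top$ if the bell rings while the robot is at station 1, and at $\bot$ otherwise. The rows of station 1 depend only on $x$, and those of station 2 only on $y$. Every step is absorbing with probability at least $\varepsilon=1-e^{-c_0/H}$.

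The first node or absorbing state reached has law $\nu^1_x+\nu^2_y$. Here $\nu^1_x$ is the contribution of starts inside a visit to station 1, and $\nu^2_y$ is that of all other starts.

*A certificate.* Fix $x<J$, and let $h(s)$ be the probability of absorption at $\top$ from $s$ in instance $(x,x)$. The mean of $h$ under $\nu^1_x+\nu^2_x$ is at least $3/4$, so the states with $h\ge1/2$ have mass at least $1/2$. Hence there are a state $s_0$ and an index $\ell\in\{1,2\}$ with
$$h(s_0)\ge\tfrac12,\qquad\nu_x^\ell(s_0)\ge\tfrac1{12M}.\tag{3}$$
If $s_0=\top$, then $\ell=1$, and instance $(x,J)$ contradicts our supposition. So $s_0$ is transient.

Rank the transient nodes $1,\dots,2M$ in nondecreasing order of $h$. With $\eta=\varepsilon/(64M)$, define
$$F(s)=\tfrac12h(s)+\eta\operatorname{rank}(s),\qquad F(\bot)=0,\qquad F(\top)=1+(2M+1)\eta .$$
Since $h$ is harmonic, every transient row of instance $(x,x)$ satisfies
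$$\sum_tP(s,t)\big(F(t)-F(s)\big)\ge-2M\eta.\tag{4}$$

There are $2M+1$ gaps between consecutive values of $F$, all in $[\eta,2]$. The top gap is at least $1/2$. Since $F(s_0)\ge1/4$, some other gap is at least $1/(8M)$.

The *certificate* of $x$ consists of $s_0$, $\ell$, the ranking, and the integer $\lfloor4M\ln\gamma\rfloor$ for each gap $\gamma$. Each of the two large gaps has $O(M\ln 2M)$ possible codes. Each of the other $2M-1$ gaps has $O(M(L+\ln M))$. The remaining data, including the location of the second large gap, have at most $8M^2(2M)!$ values. So the number of possible certificates is at most $(C'M)^{C'M}L^{2M-1}$ for a constant $C'$.

Choose $J$ to be the ceiling of this bound plus two. Then $1/(4J)\ge\Delta$ for a suitable $C$, and some $x<y<J$ have the same certificate.

*Crossing the instances.* Let $F$ and $F'$ be the functions for $x$ and $y$. Corresponding gaps agree within a factor $e^{1/(4M)}$. Thus, for all $s\ne t$,
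$$r(s,t)=\frac{F'(t)-F'(s)}{F(t)-F(s)}\in\big[e^{-1/(4M)},e^{1/(4M)}\big].$$
Set $r(s,s)=1$. In the chain of instance $(x,y)$, multiply each entry in the $M$ rows of station 2 by $r(s,t)$, and renormalize those rows.

Apply (4) for $F$ at the nodes of station 1, and for $F'$ at those of station 2. In the modified chain, $F$ has drift at least $-4M\eta$ at every node. Each step is absorbing with probability at least $\varepsilon/2$. By optional stopping, the expected final value of $F$ from $s_0$ is at least
$$\tfrac14-4M\eta\cdot\tfrac2\varepsilon=\tfrac18 .$$
Since $F(\top)\le2$, the modified chain reaches $\top$ from $s_0$ with probability at least $1/16$.

Every forest uses exactly one entry from each modified row. Apart from a common normalizing factor, its weight has changed by a factor in $[e^{-1/4},e^{1/4}]$. By the forest formula, the original chain reaches $\top$ from $s_0$ with probability at least $e^{-1/2}/16\ge1/32$.

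Both $x$ and $y$ satisfy (3) with the same $s_0$ and $\ell$. So instance $(x,y)$ begins at $s_0$ with probability at least $1/(12M)$. The robot is then at station 1 at the bell with probability at least $p$, although station 2 is best. This is a contradiction. □

**Lemma 6** (Resolution of a Patrol)**.** Fix $0<\alpha<\omega$. For all sufficiently large $S$, every patrol and every start admit constant rates under which the expected instantaneous regret at the bell is at least $\rho=\alpha/\ln S$.

*Proof.* Suppose not. Fix $\kappa>0$ with $(1-2\kappa)\omega>\alpha$. The $o(1)$ terms below are uniform as $S\to\infty$.

The probability that the robot starts inside a visit to $i$ and that this visit lasts until the bell depends only on the rate at $i$. If that rate is at most $1-\kappa$, the probability is at most $\rho/\kappa$, as we see by giving another station rate 1. Thus, when all rates are at most $1-\kappa$, the initial visit lasts until the bell with probability $o(1)$.

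Let $q_i(t)$ be the probability that a new visit to $i$, at rate $t$, lasts until the bell. Put $\mu(t)=\min_iq_i(t)$. Since the tour is fixed, the start determines the law of the station due for the first new visit. Choose $j$ that is due with probability at most $1/2$. Give it rate $1-\kappa$, and give all other stations rate $t\le1-2\kappa$. The expected regret at the bell is at least $\kappa(\frac12-o(1))\mu(t)$. Hence
$$\mu(t)=o(1)\quad\text{for }t\le1-2\kappa.\tag{5}$$

Put $\Delta=\rho(1+\omega)/\omega$ and let $t+\Delta\le1-2\kappa$. Choose $i$ attaining $q=\mu(t+\Delta)$. Give it rate $t+\Delta$, and give the others rate $t$. By our supposition, the robot is at $i$ at the bell with probability at least $1-\rho/\Delta=1/(1+\omega)$.

Let $\bar q$ be the probability that the bell rings between a departure from $i$ and the next return. Summing over laps gives
$$\frac1{1+\omega}\le o(1)+\frac{q}{q+(1-q)\bar q}.$$
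By (5), $q\ge(1-o(1))\bar q/\omega$. Also, $\bar q\ge1-e^{-c_0/S}$ and $\bar q\ge1-(1-\mu(t))^{n-1}$. Therefore $\mu(\Delta)=\Omega(1/S)$ and
$$\mu(t+\Delta)\ge(1-o(1))\frac{n-1}\omega\,\mu(t)=e^{1+\omega-o(1)}\mu(t).$$
Iterate up to the largest multiple $t$ of $\Delta$ not exceeding $1-2\kappa$. This yields
$$\ln\mu(t)\ge\big((1-2\kappa)\omega/\alpha-1-o(1)\big)\ln S>0,$$
which is impossible for a probability. □

### D. Total Regret

**Theorem 1** (Optimal Patrol)**.** Alg. 1 has regret at most $(\omega+o(1))T/L$. If $V/L\to\infty$, every patrol has worst-case regret at least $(\omega-o(1))T/L$.

*Proof.* The upper bound follows from Lemmas 1 and 2.

For the lower bound, fix $0<\alpha<\omega$ and put $S=2H$. Reset the rates at time 0 and at the points of an independent Poisson process of intensity $1/S$. At each reset, apply Lemma 6 to the law of the robot's situation given the reset times so far. That lemma uses only finitely many rate vectors, so the choice can be made measurably. The resulting rates do not depend on the robot's actual run.

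Each piece has exponential length with mean $S$, so its expected regret is at least $\rho S$. On average, $1+T/S$ pieces begin in $[0,T]$. The part of the last piece after $T$ contributes at most $S$.

By Chebyshev's inequality, more than $V$ resets occur in $(0,T]$ with probability at most $2/V$. These outcomes contribute at most $2T/V=S$, and all other outcomes respect the budget. Some permitted rate function therefore has regret at least $\rho T-2S=(\alpha-o(1))T/L$. Let $\alpha\uparrow\omega$. □

**Theorem 2** (Upper Bounds with Memory)**.**

(a) If $36bd\ln b\le L$, Alg. 2 uses $(n-1)d$ states and has regret $O(T/b^d)$. In particular, for $1\le d\le L/(72\ln L)$,
$$\mathcal D_{(n-1)d}=O\Big(T\Big(\frac{72\,d\ln L}{L}\Big)^d\Big).$$

(b) Alg. 3 uses $O(L\ln L)$ states and has regret $O(V^{1/3}T^{2/3}L^{2/3})$.

*Proof.* (a) The hypothesis says that $N^{18b}\le\sqrt H$. Hence $6nN^{18b-10}\le\zeta^5H/L$ for large $H$, and Lemmas 1 and 3 give regret $O(T/N)$. For the displayed bound, take $b=\lfloor L/(36d\ln L)\rfloor$.

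(b) Searches begin at least $\tau$ apart, so the variations $v$ in Lemma 4 sum to at most $3V$. The regret is $O(2^{-K}T+\tau V)$, which has the stated order. □

**Theorem 3** (Lower Bound with Memory)**.** There is a constant $C$ such that, for every $M\ge1$,
$$\mathcal D_M\ge\frac{T}{(CM)^{CM}\,L^{2M-1}}.$$
The same bound holds for weak regret with $\ln T$ in place of $L$, even for constant rates.

*Proof.* Apply Lemma 5 with $S=H/\ln(2/p)$. The bell rings after time $H$ with probability $p/2$, and its density is at most $1/S$. During the first $H$ time units, the robot thus spends expected time at least $pS/2$ away from the best station. This costs at least $\Delta pS/2$.

Take $\lfloor V\rfloor\ge V/2$ consecutive intervals of length $H$. Choose their rates in order, applying the lemma each time to the law of the robot's situation at the beginning of the interval. Keep the last rates until time $T$. The variation is at most $V$, and the regret is at least $\Delta pT/(4\ln(2/p))$. Enlarging $C$ gives the first claim.

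Taking $V=1$ gives constant rates, for which regret and weak regret coincide. □

## VI. Results

We collect the consequences for Problem 1.

**Corollary 1** (Memory–Regret Trade-off)**.** Uniformly for $1\le M\le\sqrt L$,
$$\mathcal D_M=T/L^{\Theta(M)}.$$
For two stations and fixed $M$, with constants that may depend on $M$,
$$\Omega\big(T/L^{2M-1}\big)\le\mathcal D_M\le O\big(T(\ln L/L)^M\big).$$

*Proof.* Combine Theorem 3 with Theorem 2(a), taking $d=\lfloor M/(n-1)\rfloor$. When $M<n-1$, use Theorem 1 for the upper bound. □

The exponent thus grows exponentially with the number of bits carried. With two stations, Alg. 2 with $2M$ states asymptotically beats every policy with $M$ states.

**Corollary 2** (Memory for Polynomial Rates)**.** Fix $0<\gamma<1/3$. The least number of bits with which regret $TH^{-\gamma}$ is attainable is
$$\log_2L\pm O(\ln\ln L).$$
The same holds for the regret bound of Theorem 2(b).

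*Proof.* Theorem 2(b) supplies $O(L\ln L)$ states. Conversely, Theorem 3 requires $\gamma L\le CM\ln(CM)+2M\ln L$, so $M=\Omega(L/\ln L)$. □

Both corollaries also hold for the weak regret of [1] whenever $V\le T^{1-\delta}$ for a fixed $\delta>0$, since then $L\le\ln T\le L/\delta$.

## VII. Conclusion

Long-run average optimality under a sublinear variation budget needs no memory between stations. Memory determines the speed of convergence: $M$ states give average regret $L^{-\Theta(M)}$, and about $\log_2\ln(T/V)$ bits recover the rate of [1] up to a logarithmic factor.

These guarantees are asymptotic, require very large $T/V$, and do not count working memory used during a visit. We have not determined the exact exponent for $M\ge2$. For two stations it lies in $[M,2M-1]$, and for more stations it is open whether the factor $n-1$ in Theorem 2(a) is necessary.
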